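# Biasing versus Jamming in Distributed Estimation Networks: The Exact Resilience Threshold, Optimal Attacks and Optimal Topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper considers distributed estimation of a discrete-time linear plant under an attack that, at random times, adds arbitrary biases to the messages of some nodes and jams some links. Disturbances have a known bound, messages are real vectors, and sensors and node memories are secure. For every plant, directed graph and compact convex set of per-step attack distributions, a cut formula gives the least achievable exponential growth rate of a given moment of the estimation error. Below the resulting threshold, observers of finite order keep the moment bounded. Above it, no observers do.

For independent attacks, biasing a node at rate $q\le 1/2$ is exactly as harmful as silencing it at rate $2\sqrt{q(1-q)}$. For an attacker with a per-step budget, jamming alone is optimal only if it can block a cut permanently, and we give conditions under which biasing or a combination is optimal. For uniform attack rates or prices and sufficiently redundant sensing, one circulant network is optimal among all networks of a given in-degree. These results answer, for this attack model, a question of Deghat, Ugrinovskii, Shames and Langbort.

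## 1. Introduction

An adversary facing a network of state observers can misappropriate nodes and make them send biased data, or it can jam links so that no data arrive. Deghat, Ugrinovskii, Shames and Langbort [1] showed that a layer of secure detectors can track and correct a modelled class of biasing inputs, and [2] allowed the detectors to be biased too. Both papers exclude jamming.

The conclusion of [1] suggests that sparse networks help against biasing, whereas dense ones help against jamming. It asks which strategy (biasing, jamming or a combination) serves the attacker best on a given network, and which network structure resists that strategy best. To answer this without reference to a particular observer, one needs the exact limit of estimation under the combined attack.

For lost data such limits are classical. There is a critical loss probability for Kalman filtering of an unstable plant [3]. It becomes a cut condition for one sensor and a network of erasure links [4], and it has been extended to two sensors [5]. More generally, bounded error moments are governed by an error exponent of the channel [6].

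Less is known for falsified data. Mitra and Sundaram [7] give a necessary condition and a stronger sufficient condition for a fixed set of Byzantine nodes. Chen, Koehler, Moitra and Yau [8] allow arbitrary corruptions at random times, for a centralized filter and a plant that is not unstable. In the multi-hop model of [9], corrupted packets are recognized and treated as failures. Ling and Scarlett [10] prove a max-flow formula for the error exponent of one bit sent over a network of known memoryless channels with a symmetry property. None of these works gives a threshold for an unstable plant when relays can lie undetectably.

This paper obtains that threshold and uses it to answer the question of [1]. The main results are as follows.

(a) Theorem 1 gives the value of the game between the attacker and the observers, with the growth rate of an error moment as the payoff. The biases are arbitrary. The attacks may be correlated across the network and adapted to the past.

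(b) Theorems 2 and 3 evaluate the result for independent attacks and for an attacker with a budget. At small budgets the effect of biasing grows as the square root of the budget, while that of jamming grows linearly.

(c) Theorem 4 shows that, for uniform attack rates or prices, an extra link never hurts an optimally designed network. It also identifies an optimal topology of given in-degree when the sensing is redundant enough or the attack is pure biasing.

(d) The general observers have very large order. For independent attacks with uniform rates and simple unstable eigenvalues, Theorem 5 gives explicit observers of low order. They reach the threshold on the circulant networks with redundant sensing, and on all networks when there is no jamming.

Several tools have known ancestors. The lower bound confuses two executions as in [7], using a least favourable pair of distributions in the spirit of Huber [11]. The upper bound uses full-information exchange [12], block transmission with a confidence level [10], and a zooming variable [13]. The new ingredients are a cut statistic that depends on one explanation of the data at a time, and an update rule, based on hyperbolic geometry, that turns this statistic into a linear error recursion.

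Sections 2 and 3 describe the model and state the main theorem. Sections 4 and 5 prove its two parts. Section 6 compares attack strategies and topologies, Section 7 presents the low-order observers, and Section 8 revisits the example of [1]. Section 9 concludes.

*Notation*: $\|\cdot\|$ is the Euclidean norm, $\mathsf E$ is expectation, $|\mathbf S|$ is the cardinality of a set, and $a_+=\max\{a,0\}$.

## 2. Background: Discrete-time distributed estimation

The plant and the measurements are

$$
x(t+1)=Ax(t)+B\xi(t),\qquad y_i=C_ix+D_i\xi+\bar D_i\xi_i, \tag{1}
$$

where $x\in\mathbf R^n$ and $i\in\mathbf V=\{1,\dots,N\}$. The initial state and the disturbances are *admissible* if $x(0)$, $\xi(t)$ and $\xi_i(t)$ all have norm at most 1. Any other known bound can be reduced to this one by scaling.

The nodes communicate over a digraph $\mathbf G=(\mathbf V,\mathbf E)$ without self-loops. The link $(j,l)$ carries messages from $j$ to $l$.

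At step $t$, node $j$ broadcasts a real vector $\mu_j(t)$, whose dimension depends only on $j$ and $t$. It is computed from the node's measurements up to $t$ and the messages received before $t$. The node then receives the messages of step $t$ and outputs an estimate $\hat x_j(t)$.

An *observer network* is any collection of measurable maps of this kind. It has *finite order* if the dimensions of all memories and messages are bounded in $t$. Consensus observers, with or without attack detectors, are special cases. We write $e_i=x-\hat x_i$.

For $\mathbf S\subseteq\mathbf V$, let $\mathcal U(\mathbf S)$ be the unobservable subspace of the plant with the outputs $C_jx$, $j\in\mathbf S$. Let $\rho(\mathbf S)$ be the spectral radius of $A$ on $\mathcal U(\mathbf S)$, with $\rho(\mathbf S)=0$ if this subspace is trivial. A *sender* of $\mathbf S$ is a node outside $\mathbf S$ that has a link into $\mathbf S$.

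## 3. Problem formulation

### 3.1. Admissible attacks

An *attack pattern* is a pair $\omega=(\mathbf M,\mathbf J)$. Here $\mathbf M\subseteq\mathbf V$ is a set of misappropriated nodes and $\mathbf J\subseteq\mathbf E$ is a set of links that can be jammed. Let $\Omega$ be the finite set of patterns.

Suppose the pattern at step $t$ is $(\mathbf M,\mathbf J)$, and consider a link $(j,l)$.

- If $j\in\mathbf M$, the attacker may replace the message by $\mu_j(t)+f_{jl}(t)$, with an arbitrary biasing input $f_{jl}(t)$, or may block it.
- If $(j,l)\in\mathbf J$, the attacker may block the message.
- Otherwise the message arrives intact.

A receiver notices a missing message, but it is not told the pattern.

As with the detectors of [1], the sensors and the memories of the nodes are secure. Unlike in [1], there is no secure communication between detectors. A secure processor can reload the state of its observer at every step, so we let a biasing input affect only the current message. Feedback from the detector to the observer also appears in [2].

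The attacker's resources are described by a nonempty compact convex set $\mathcal P$ of probability distributions on $\Omega$. An attack is *admissible* if, for every $t$, the conditional distribution of $\omega_t$ given $\omega_0,\dots,\omega_{t-1}$ lies in $\mathcal P$. The actions taken within these patterns may depend on anything. Two cases are of particular interest.

*Model A (independent attacks).* At each step, node $j$ belongs to $\mathbf M$ with probability $q_j$, and link $(j,l)$ belongs to $\mathbf J$ with probability $p_{jl}$. All these events are independent.

*Model B (attack budget).* Jamming a link costs 1 and misappropriating a node costs $\beta>0$. The set $\mathcal P$ consists of all distributions with $\mathsf E(\beta|\mathbf M|+|\mathbf J|)\le\varepsilon$, where $\varepsilon>0$. The attacker may redistribute its effort at every step, but cannot save it.

### 3.2. The resilient estimation problem

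**Problem 1.** Given $m>0$ and a node $i$, find an observer network for which $\mathsf E\|e_i(t)\|^m$ is bounded uniformly over $t$ and over all admissible initial states, disturbances and attacks. If there is none, minimize the exponential growth rate of this moment.

We say that two patterns $(\mathbf M,\mathbf J)$ and $(\mathbf M',\mathbf J')$, possibly equal, *cover* $\mathbf S$ if every link $(j,l)$ with $j\notin\mathbf S$ and $l\in\mathbf S$ satisfies

$$
j\in\mathbf M\cup\mathbf M'\quad\text{or}\quad (j,l)\in\mathbf J\cap\mathbf J'. \tag{2}
$$

This is what the attacker needs to make two executions look alike from inside $\mathbf S$. A message can be biased in either execution, but it must be jammed in both.

A *weight* for $\mathbf S$ is a function $g:\Omega\to(0,\infty)$ such that $g(\omega)g(\omega')\ge1$ for all covering pairs. Define

$$
Z(\mathbf S)=\inf_{g}\ \max_{P\in\mathcal P}\ \sum_{\omega}P(\omega)g(\omega), \tag{3}
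$$

where the infimum is over the weights for $\mathbf S$. This is a finite convex program. Taking $g\equiv1$ shows that $Z(\mathbf S)\le1$. Finally, let

$$
\Lambda_i=\max\{\rho(\mathbf S)^mZ(\mathbf S):\ i\in\mathbf S,\ \rho(\mathbf S)\ge1\}, \tag{4}
$$

with $\Lambda_i=0$ if there is no such set.

**Theorem 1.** *Consider any plant (1), digraph $\mathbf G$, set $\mathcal P$, order $m>0$ and node $i$.*

*(i) Let $\gamma\ge1$ and $\gamma>\Lambda_i$. There are an observer network of finite order and a constant $c$ such that*

$$
\mathsf E\|e_i(t)\|^m\le c\,\gamma^t
$$

*for all $t$ and all admissible initial states, disturbances and attacks.*

*(ii) For every observer network there are an admissible initial state and an admissible attack such that, with zero disturbances,*

$$
\limsup_{t\to\infty}\big(\mathsf E\|e_i(t)\|^m\big)^{1/t}\ge\Lambda_i .
$$

*This attack is causal, its patterns are independent and identically distributed, and a misappropriated node sends the same message to all its neighbours.*

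Thus the moment can be kept bounded if $\Lambda_i<1$, and it cannot if $\Lambda_i>1$. In every case the infimum of the exponential growth rate is $(\log\Lambda_i)_+$. The theorem does not decide boundedness when $\Lambda_i=1$.

**Remark 1.** Let $\mathcal P$ contain all distributions on the patterns with $|\mathbf M|\le b$ and $\mathbf J=\emptyset$. Then $Z(\mathbf S)=1$ if $\mathbf S$ has at most $2b$ senders, and $Z(\mathbf S)=0$ otherwise. So (3) reduces to the pair cuts of [7] for this model.

## 4. Design of the resilient observer

The space $\mathbf R^n$ is a direct sum of spectral subspaces of $A$, on each of which all eigenvalues have the same modulus. Components of $x$ with modulus less than 1 remain bounded, and we estimate them by zero. The other components are treated separately, and their messages are concatenated.

Fix one spectral subspace $\mathcal X$, with modulus $\rho\ge1$. Let $z(t)$ be the component of $x(t)$ in $\mathcal X$. Given $\alpha>\rho$, choose $\alpha_0\in(\rho,\alpha)$ and a Euclidean norm $|\cdot|$ on $\mathcal X$ with $|Az|\le\alpha_0|z|$. Scale this norm so that, for all admissible disturbances,

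$$
|z(t+1)-Az(t)|\le\alpha-\alpha_0. \tag{5}
$$

Let $\Pi_j$ be the orthogonal projection on $\mathcal X$ with kernel $\mathcal U(\{j\})\cap\mathcal X$. The last $n$ measurements of node $j$ determine $x(t)$ modulo $\mathcal U(\{j\})$, up to a bounded error. Being invariant, $\mathcal U(\{j\})$ splits along the spectral subspaces. Hence node $j$ can compute $v_j(t)\in\mathcal X$ with

$$
|v_j(t)-\Pi_jz(t)|\le\delta, \tag{6}
$$

for some constant $\delta$. During the first $n$ steps the state is bounded, and $v_j=0$ will do.

### 4.1. Estimates with a scale

An estimate of $z$ will be a pair $X=(\chi,R)$, with a centre $\chi\in\mathcal X$ and a scale $R>0$. Its quality is measured by

$$
\Psi(X;z)=R+\frac{1+|z-\chi|^2}{R}.
$$

Two operations are used. The *prediction* is $\mathcal AX=(A\chi,\alpha R)$.

The *step* of length $s\ge0$ from $X$ towards $X'=(\chi',R')$ produces a pair $X^+$ as follows. Define $d\ge0$ by

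$$
2\cosh d=\frac{R^2+R'^2+|\chi-\chi'|^2}{RR'}. \tag{7}
$$

If $d\le s$, put $X^+=X'$. Otherwise put

$$
\frac1{R^+}=\frac{\sigma}{R}+\frac{\sigma'}{R'},\qquad
\frac{\chi^+}{R^+}=\frac{\sigma\chi}{R}+\frac{\sigma'\chi'}{R'}, \tag{8}
$$

where $\sigma=\sinh(d-s)/\sinh d$ and $\sigma'=\sinh s/\sinh d$.

The new centre is a convex combination of the two old ones, as in a consensus observer. Geometrically, $d$ is the distance in the half-space model of hyperbolic space, and (8) moves $X$ a distance $s$ towards $X'$.

**Lemma 1.** *For all $X$, $X'$, $z$, $z'$ and $s\ge0$:*

*(a) $\Psi(\mathcal AX;z(t+1))\le\alpha\,\Psi(X;z(t))$;*

*(b) $\Psi(X^+;z)\le e^{-s}\Psi(X;z)+\Psi(X';z)$;*

*(c) $\Psi(X^+;z)\le e^{s}\Psi(X;z)$;*

*(d) $2|z-\chi|\le\Psi(X;z)$ and $|z-z'|^2\le\Psi(X;z)\Psi(X;z')$.*

The proof is in the Appendix. By (b), a step towards a good estimate gains the factor $e^{-s}$. By (c), a step towards a biased one loses at most the factor $e^s$, however large the bias is.

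We also need a moment bound for linear recursions.

**Lemma 2.** *Let $\psi_{\nu+1}=\phi_\nu\psi_\nu+\eta_\nu$, where all variables are nonnegative and $\psi_0$ is a constant. Suppose $\mathsf E[\phi_\nu^m\mid\psi_\nu]\le\vartheta$ and $\sup_\nu\mathsf E\eta_\nu^m<\infty$. If $\bar\gamma\ge1$ and $\bar\gamma>\vartheta$, then $\mathsf E\psi_\nu^m\le c\,\bar\gamma^{\nu}$ for some $c$.*

*Proof:* Choose $\epsilon>0$ with $(1+\epsilon)\vartheta<\bar\gamma$. There is $c_\epsilon$ such that $(a+b)^m\le(1+\epsilon)a^m+c_\epsilon b^m$ for all $a,b\ge0$. Hence $\mathsf E\psi_{\nu+1}^m\le(1+\epsilon)\vartheta\,\mathsf E\psi_\nu^m+\mathrm{const}$, and the claim follows. $\Box$

### 4.2. Communication and the cut statistic

Fix the node $i$ and let

$$
\mathcal S=\{\mathbf S:\ i\in\mathbf S,\ \mathcal U(\mathbf S)\cap\mathcal X\ne\{0\}\}.
$$

If $\mathcal S$ is empty, then $v_i$ is already an estimate of $z$ with bounded error. We therefore assume that $\mathcal S$ is nonempty. It is closed under taking subsets that contain $i$. Also, there is a constant $K$ such that

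$$
|z|\le K\max_{j\in\mathbf S}|\Pi_jz|\quad\text{whenever } i\in\mathbf S\text{ and }\mathbf S\notin\mathcal S. \tag{9}
$$

Every $\mathbf S\in\mathcal S$ has $\rho(\mathbf S)\ge\rho$, so $\rho^mZ(\mathbf S)\le\Lambda_i<\gamma$. We can therefore choose $\alpha>\rho$, a number $\bar Z\in(0,1]$ and weights $g_{\mathbf S}$ such that

$$
\alpha^m\bar Z<\gamma,\qquad \max_{P\in\mathcal P}\sum_\omega P(\omega)g_{\mathbf S}(\omega)\le\bar Z\quad(\mathbf S\in\mathcal S). \tag{10}
$$

Divide time into blocks of $T$ steps. In block $\nu$, node $j$ starts with the *record* $\mathcal R_j(0)=v_j(\nu T)$, which we call its *input*. At step $\tau$ of the block it broadcasts $\mathcal R_j(\tau)$. It forms $\mathcal R_j(\tau+1)$ by appending everything it receives, with flags for the missing messages. Records are discarded after the block, so their dimensions are bounded.

A *scenario* consists of inputs, a sequence of patterns $\boldsymbol\omega=(\omega_0,\dots,\omega_{T-1})$, and attacker's actions permitted by these patterns. A scenario determines all the records.

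A *chain* is a sequence $\mathbf S_0\supseteq\dots\supseteq\mathbf S_T$ of members of $\mathcal S$. Define

$$
\Gamma(\boldsymbol\omega)=\max_{\text{chains}}\ \prod_{\tau:\ \mathbf S_{\tau+1}=\mathbf S_\tau}g_{\mathbf S_\tau}(\omega_\tau). \tag{11}
$$

**Lemma 3.** *(a) Under an admissible attack, the conditional expectation of $\Gamma$, given the patterns of the earlier blocks, is at most $(T+2)^N\bar Z^{\,T-N}$.*

*(b) Suppose two scenarios produce the same record $\mathcal R_i(T)$, and the set of nodes whose inputs agree belongs to $\mathcal S$. Then $\Gamma(\boldsymbol\omega)\Gamma(\boldsymbol\omega')\ge1$.*

*Proof:* (a) A chain is determined by the time at which each node leaves it, so there are at most $(T+2)^N$ chains. Each product in (11) has at least $T-N$ factors. By (10) and successive conditioning, its expectation is at most $\bar Z^{\,T-N}$. Now bound the maximum by the sum.

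(b) Let $\mathbf S_\tau$ be the set of nodes whose records $\mathcal R_j(\tau)$ agree in the two scenarios. Each record extends the previous one, so these sets decrease. They all contain $i$, and $\mathbf S_0\in\mathcal S$. Hence they form a chain.

Suppose $\mathbf S_{\tau+1}=\mathbf S_\tau$, and let $(j,l)$ enter this set. Node $j$ broadcasts different records in the two scenarios, yet node $l$ obtains the same thing from this link. If $j$ is misappropriated in neither scenario, this is possible only if the message is blocked in both. Thus (2) holds, and $g_{\mathbf S_\tau}(\omega_\tau)g_{\mathbf S_\tau}(\omega'_\tau)\ge1$. Multiplying over these $\tau$ proves the claim. $\Box$

### 4.3. The observer

Call a scenario *plausible* if there is $z'\in\mathcal X$ such that all its inputs satisfy $|v_j'-\Pi_jz'|\le\delta$. By (6), the true scenario is plausible.

At the end of a block, node $i$ considers the plausible scenarios that reproduce its record $\mathcal R_i(T)$. It selects one with the least value of $\Gamma$. Denote this value by $\Gamma^*$ and the corresponding vector $z'$ by $z^*$.

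There are finitely many choices of patterns and blocked messages, and each leaves a convex feasibility problem. Ties are broken by a fixed order of these choices and then by the least norm of $z^*$.

Node $i$ holds an estimate $X_\nu=(\chi_\nu,R_\nu)$ of $z(\nu T)$, starting from $X_0=(0,1)$. During block $\nu$ it outputs $A^{t-\nu T}\chi_\nu$. At the end of the block it obtains $X_\nu^+$ by a step from $X_\nu$ towards $(z^*,1)$, of length

$$
s=\frac1m\Big(\log\frac1{\Gamma^*}\Big)_+ . \tag{12}
$$

It then sets $X_{\nu+1}=\mathcal A^TX_\nu^+$.

*Proof of Theorem 1(i):* Let $z=z(\nu T)$, and let $\Gamma_\nu$ be the value of (11) for the true patterns of block $\nu$. Then $\Gamma^*\le\Gamma_\nu$. We claim that

$$
\Psi(X_\nu^+;z)\le\Gamma_\nu^{1/m}\,\Psi(X_\nu;z)+K_1,\qquad K_1=2+4K^2\delta^2. \tag{13}
$$

Let $\mathbf S_0$ be the set of nodes at which the true and the selected inputs agree. It contains $i$.

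*Case 1:* $\mathbf S_0\notin\mathcal S$. For $j\in\mathbf S_0$ we have $|\Pi_j(z-z^*)|\le2\delta$. By (9), $|z-z^*|\le2K\delta$, so $\Psi((z^*,1);z)\le K_1$. Moreover, $e^{-ms}=\min\{1,\Gamma^*\}\le\Gamma_\nu$. Lemma 1(b) gives (13).

*Case 2:* $\mathbf S_0\in\mathcal S$. Lemma 3(b) gives $\Gamma_\nu\Gamma^*\ge1$. Since $\Gamma_\nu\ge\Gamma^*$, it follows that $\Gamma_\nu\ge\max\{1,1/\Gamma^*\}=e^{ms}$. Lemma 1(c) gives (13).

By (13) and Lemma 1(a), we have $\Psi(X_\nu;z(\nu T))\le\psi_\nu$ on every sample path, where

$$
\psi_{\nu+1}=\alpha^T\big(\Gamma_\nu^{1/m}\psi_\nu+K_1\big)
$$

and $\psi_0$ is a constant that bounds $\Psi(X_0;z(0))$. The variable $\psi_\nu$ depends only on the patterns of the earlier blocks. It does not depend on the biases or on the disturbances.

By (10), for all large $T$,

$$
\alpha^{mT}(T+2)^N\bar Z^{\,T-N}<\gamma^T.
$$

Lemmas 2 and 3(a) then yield $\mathsf E\psi_\nu^m\le c\,\gamma^{\nu T}$. By Lemma 1(a) and (d), the error in $z$ during block $\nu$ is at most $\alpha^T\psi_\nu$. Choose one $T$ for all spectral subspaces and add the errors. $\Box$

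**Remark 2.** The messages do not depend on $i$ or on $\mathcal P$, except through the requirement that $T$ be large. Hence a single network achieves the bound of Theorem 1(i) at all nodes.

## 5. The worst-case attack

The attack is obtained from the dual of the program (3).

**Lemma 4.** *Suppose $Z=Z(\mathbf S)>0$. There exist $P\in\mathcal P$, a set $\Omega_0$ in the support of $P$, a function $g:\Omega_0\to(0,\infty)$ and a symmetric probability distribution $Q$ on $\Omega_0\times\Omega_0$ with the following properties:*

*(a) if $Q(\omega,\omega')>0$, then $\omega$ and $\omega'$ cover $\mathbf S$ and $g(\omega)g(\omega')=1$;*

*(b) $Z\sum_{\omega'}Q(\omega,\omega')=P(\omega)g(\omega)$ for every $\omega\in\Omega_0$.*

The proof is in the Appendix.

*Proof of Theorem 1(ii):* We may assume $\Lambda_i>0$. Let $\mathbf S$ attain the maximum in (4). Take a unit vector $x_0\in\mathcal U(\mathbf S)$ in a real invariant line or plane belonging to an eigenvalue of modulus $\rho(\mathbf S)$. Then $\|A^tx_0\|\ge c_0\rho(\mathbf S)^t$ for some $c_0>0$.

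Given a sequence of covering pairs $(\omega_t,\omega_t')$, we construct two runs without disturbances. Run $+$ starts from $x_0$ and has the patterns $\omega_t$. Run $-$ starts from $-x_0$ and has the patterns $\omega'_t$. At step $t$, each sender $j$ of $\mathbf S$ is treated as follows.

- If $j\in\mathbf M_t$, its message in run $+$ is biased to equal its message in run $-$.
- If $j\in\mathbf M_t'\setminus\mathbf M_t$, its message in run $-$ is biased to equal its message in run $+$.
- Otherwise its links into $\mathbf S$ are blocked in both runs. This is permitted by (2).

No other action is taken. The nodes of $\mathbf S$ measure zero in both runs. By induction on $t$, they also receive the same messages. Hence $\hat x_i(t)$ is the same in both runs, and

$$
\|e_i^+(t)\|^m+\|e_i^-(t)\|^m\ge\|A^tx_0\|^m. \tag{14}
$$

Now let the patterns be independent with the distribution $P$ of Lemma 4. If the initial state is $x_0$, the attacker observes $\omega_t$ and draws a fictitious $\omega_t'$ with probability proportional to $Q(\omega_t,\cdot)$. It simulates both runs and acts as in run $+$. If the initial state is $-x_0$, the real pattern plays the role of $\omega_t'$. The attacker then draws a fictitious $\omega_t$ and acts as in run $-$. In either case it stops for good when a pattern outside $\Omega_0$ occurs. Both attacks are causal and admissible.

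By Lemma 4, a pair $(\omega,\omega')$ has probability $ZQ(\omega,\omega')/g(\omega)$ under the first attack and $ZQ(\omega,\omega')g(\omega)$ under the second. Multiply (14) by the smaller of the two probabilities of the sequence of pairs up to time $t$, and sum over the sequences. This gives

$$
\mathsf E^+\|e_i(t)\|^m+\mathsf E^-\|e_i(t)\|^m\ge\|A^tx_0\|^m\,Z^{t+1}\,\mathsf E_Q\,e^{-|L_t|}.
$$

Here $L_t=\sum_{\tau=0}^t\log g(\omega_\tau)$, and under $\mathsf E_Q$ the pairs are independent with distribution $Q$.

The terms of $L_t$ are bounded. They have mean zero, by the symmetry of $Q$ and Lemma 4(a). Thus $\mathsf E_Q|L_t|\le c_1\sqrt{t+1}$. By Jensen's inequality, the right-hand side is at least

$$
c_0^mZ\,\Lambda_i^{\,t}\,e^{-c_1\sqrt{t+1}}.
$$

One of the two attacks therefore has the claimed growth rate. $\Box$

## 6. Biasing versus jamming and relation to the network topology

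By Theorem 1, the attacker should maximize $\Lambda_i$ and the network designer should minimize it. It remains to evaluate (3).

### 6.1. Independent attacks

For a sender $j$ of $\mathbf S$, let

$$
r_j=(1-q_j)\Big(1-\prod_{l\in\mathbf S,\ (j,l)\in\mathbf E}p_{jl}\Big).
$$

This is the probability that a genuine message of $j$ is certain to reach $\mathbf S$.

**Theorem 2.** *In Model A,*

$$
Z(\mathbf S)=\prod_{\text{senders }j}\Big[1-\big(\sqrt{r_j}-\sqrt{q_j}\,\big)_+^2\Big]. \tag{15}
$$

*Proof:* Label a sender F if it is misappropriated. Label it G if it is not misappropriated and some link from it into $\mathbf S$ is outside $\mathbf J$. Label it J otherwise. The labels are independent, with probabilities $q_j$, $r_j$ and $1-q_j-r_j$.

Two patterns cover $\mathbf S$ exactly when, for every sender, the two labels include F or are both J. Replacing a weight by its minimum over the patterns with the same labels, we may assume that it depends only on the labels.

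For the upper bound, assign to F, G and J the factors $w_j\ge1$, $1/w_j$ and $1$. The product over the senders is a weight. Its expectation is the product of the numbers $q_jw_j+r_j/w_j+1-q_j-r_j$. The infimum over the $w_j$ is (15).

For the lower bound, let $\pi$ be a distribution on covering pairs whose first marginal is $P$. Every weight satisfies

$$
\sum_\omega P(\omega)g(\omega)=\tfrac12\sum_{\omega,\omega'}\big[\pi(\omega,\omega')g(\omega)+\pi(\omega',\omega)g(\omega')\big]\ge\sum_{\omega,\omega'}\sqrt{\pi(\omega,\omega')\pi(\omega',\omega)}.
$$

Take $\pi$ to be a product over the senders, with the following factors.

- If $r_j\ge q_j$, give the pairs (F,G), (G,F), (J,J) the masses $q_j$, $r_j$, $1-q_j-r_j$.
- If $r_j<q_j$, give the pairs (F,G), (G,F), (F,F), (J,J) the masses $r_j$, $r_j$, $q_j-r_j$, $1-q_j-r_j$.

The last sum then equals (15). $\Box$

Without biasing, (15) is the product of the jamming probabilities across the cut, as in [4]. Without jamming, a sender with $q_j\le1/2$ contributes the factor $2\sqrt{q_j(1-q_j)}$, whatever the number of its links.

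The proof uses only independence between different senders. It therefore also shows that silencing all links of a node together, with probability $p$, contributes the factor $p$. So biasing a node in 1% of the steps is as harmful as silencing it in about 20% of them.

Note also that (4) contains no loss due to the number of hops. Undetectable errors made by successive relays do not lower the threshold below that of the worst cut.

### 6.2. The best use of a budget

Suppose $\mathbf S$ has $k\ge1$ senders, with $\ell_1\le\dots\le\ell_k$ links into $\mathbf S$. Let $J_b=\ell_1+\dots+\ell_{k-b}$, with $J_k=0$. This is the least number of links left to jam after $b$ senders have been misappropriated.

**Theorem 3.** *In Model B, $Z=Z(\mathbf S)$ is the minimum of $a+u\varepsilon$ over $a,u\ge0$ subject to*

$$
(a+uJ_b)(a+uJ_b+u\beta b)\ge1,\qquad b=0,\dots,k. \tag{16}
$$

*An attacker confined to biasing, or to jamming, achieves respectively*

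$$
Z_{\rm b}=2\sqrt{\bar q(1-\bar q)},\quad \bar q=\min\Big\{\frac{\varepsilon}{\beta k},\frac12\Big\},\qquad Z_{\rm j}=\min\Big\{\frac{\varepsilon}{J_0},1\Big\}.
$$

*Moreover:*

*(i) if $\varepsilon<J_0$, then $Z>Z_{\rm j}$;*

*(ii) if $\beta\le2\ell_1$ or $\varepsilon\le\beta k/(1+\beta^2k^2)$, then $Z=Z_{\rm b}$;*

*(iii) if $\beta>2\ell_1$, then $Z>\max\{Z_{\rm b},Z_{\rm j}\}$ for all $\varepsilon$ in a nonempty open interval with right endpoint $\varepsilon_1=\sum_j\min\{\ell_j,\beta/2\}$.*

*Proof:* Let $\mathrm{cost}(\omega)=\beta|\mathbf M|+|\mathbf J|$. By linear programming duality, the maximum in (3) is the least value of $a+u\varepsilon$ such that $u\ge0$ and $a+u\,\mathrm{cost}\ge g$. A majorant of a weight is a weight. So it suffices to consider $g=a+u\,\mathrm{cost}$.

Take a covering pair in which $b$ senders belong to $\mathbf M\cup\mathbf M'$. The two costs are at least $J_b+\beta b_1$ and $J_b+\beta b_2$, for some $b_1,b_2\ge0$ with $b_1+b_2=b$. The product of the two weights is least when $b_1=0$, and this case occurs. This proves (16).

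For an attacker confined to biasing, only the constraint $b=k$ remains. The minimum is $Z_{\rm b}$, attained at

$$
a=\sqrt{\bar q/(1-\bar q)},\qquad u=\frac{1/a-a}{\beta k}. \tag{17}
$$

For an attacker confined to jamming, only the constraint $b=0$ remains, and the minimum is $Z_{\rm j}$.

(i) The constraint $b=k$ forces $a>0$. The constraint $b=0$ gives $u\ge(1-a)/J_0$. Hence $a+u\varepsilon\ge a+(1-a)\varepsilon/J_0>\varepsilon/J_0$.

(ii) We show that (17) satisfies all of (16). First let $\beta\le2\ell_1$. Then $J_b\ge\theta\beta k$, where $\theta=(k-b)/(2k)$. The product in (16) is at least

$$
\big((1-\theta)a+\theta/a\big)\big(\theta a+(1-\theta)/a\big)\ge a^{1-2\theta}a^{2\theta-1}=1,
$$

by the weighted inequality of the means.

Next let $\beta>2\ell_1$ and $\varepsilon\le\beta k/(1+\beta^2k^2)$. Then $a\le1/(\beta k)<1$, so $u\ge1-a^2\ge1-a$. For $b<k$ we have $J_b\ge1$, so both factors in (16) are at least 1.

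(iii) We have $\varepsilon_1=\min_b(J_b+\beta b/2)$. The inequality of the means, applied to (16), gives $a+u\varepsilon_1\ge1$. So $Z=1$ at $\varepsilon=\varepsilon_1$. At this budget $Z_{\rm b}<1$, because $\varepsilon_1<\beta k/2$.

The function $Z$ is concave in $\varepsilon$, hence continuous on $(0,\infty)$. Therefore $Z>Z_{\rm b}$ near $\varepsilon_1$. Since $\varepsilon_1\le J_0$, part (i) completes the proof. $\Box$

This settles the choice of strategy in Model B. The attacker concentrates on a cut that maximizes (4). If its budget is small, it should only bias. The same is true at every budget if misappropriating a node costs no more than jamming two links. Otherwise, on a cut with $\beta>2\ell_1$, there are budgets at which a combination beats both pure strategies. Jamming alone is optimal only when it can block the cut at every step.

### 6.3. The best network

For $1\le\Delta<N$, let $\mathbf G_\Delta$ be the digraph in which node $l$ receives from the nodes $l-1,\dots,l-\Delta$ modulo $N$. It is the directed analogue of Harary's graph [14].

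**Theorem 4.** *Consider Model A with uniform rates $p$ and $q$, or Model B.*

*(i) Adding a link does not increase any $\Lambda_i$.*

*(ii) Suppose that one of the following holds:*

*(H1) any $N-\Delta+1$ sensors jointly detect the plant;*

*(H2) $p=0$ in Model A, or $\beta\le2$ in Model B.*

*Then $\mathbf G_\Delta$ minimizes every $\Lambda_i$ among all digraphs on $\mathbf V$ with in-degrees at most $\Delta$.*

*(iii) Under (H1), if $\rho(\{i\})\ge1$, the minimum is $\rho(\{i\})^mZ_\Delta$. Here $Z_\Delta$ is the value of $Z$ for $\Delta$ senders with one link each.*

*Proof:* A pair of patterns that covers $\mathbf S$ after a link is added also covers it without this link. So a weight for the old graph remains a weight. Its worst-case expectation does not increase, because in both models the old variables still have an admissible distribution. This proves (i).

By Theorems 2 and 3, $Z(\mathbf S)$ depends only on $\ell_1,\dots,\ell_k$. By the argument for (i), it does not increase when senders or links are added.

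In $\mathbf G_\Delta$, every nonempty set $\mathbf S$ has at least $\min\{\Delta,N-|\mathbf S|\}$ senders. To see this, split the complement of $\mathbf S$ into maximal runs of cyclically consecutive nodes. If some run is longer than $\Delta$, its last $\Delta$ nodes are senders. Otherwise every node of the complement is a sender.

Let $i\in\mathbf S$ and $\rho(\mathbf S)\ge1$, and let $\mathbf G$ be any competing digraph. We exhibit a term of (4) for $\mathbf G$ that is at least the term of $\mathbf S$ for $\mathbf G_\Delta$.

If $N-|\mathbf S|\ge\Delta$, then $Z(\mathbf S)\le Z_\Delta$ in $\mathbf G_\Delta$. In $\mathbf G$ we have $Z(\{i\})\ge Z_\Delta$, and $\rho(\{i\})\ge\rho(\mathbf S)$. So the set $\{i\}$ provides the required term. Under (H1) this is the only case, and (iii) follows as well.

If $N-|\mathbf S|<\Delta$, then (H2) holds. By (15) and Theorem 3(ii), $Z(\mathbf S)$ then depends only on the number of senders. In $\mathbf G_\Delta$ this number has its largest possible value, $N-|\mathbf S|$. So $\mathbf S$ itself provides the required term. $\Box$

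**Remark 3.** The benefit of sparsity suggested in [1] concerns observers that pass on whatever bias they receive. Theorem 4 shows that it disappears for optimally designed observers. Under (H1), the same network is optimal for all uniform rates, prices and budgets.

The two attacks do differ in what extra links can achieve. Suppose only $k$ sensors see some unstable eigenvector, and let $\mathbf S$ consist of the remaining nodes. In Model A with uniform rates and $q\le1/2$, formula (15) gives $Z(\mathbf S)\ge\big(2\sqrt{q(1-q)}\big)^k$ on every graph. Extra links weaken the jamming, but this bound can be lowered only by extra sensors.

## 7. A consensus observer of low order

The records of Section 4 grow exponentially with the block length. We now show that in some natural cases the step (8) alone is enough.

Consider Model A with uniform rates. Put $r=(1-q)(1-p)$, suppose $0<q<r$, and let

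$$
Z_1=1-(\sqrt r-\sqrt q)^2.
$$

Suppose that the eigenvalues of $A$ with modulus at least 1 are simple. Let $\lambda$ be one of them, and let $\mathcal X$ be its real invariant line or plane. Each node observes either all of $\mathcal X$ or none of it. If node $i$ observes it, then $v_i$ suffices.

Otherwise, take $\kappa\ge1$ paths to $i$ that start at nodes observing $\mathcal X$ and share no node except $i$. The first node of each path sends the pair $(v_j(t),1)$. Each later node keeps one pair $X$ for this path, starts from $(0,1)$, and sends its pair at every step. It updates the pair by

$$
X(t+1)=\mathcal AX^+(t). \tag{18}
$$

Here $X^+(t)$ is the result of a step towards the pair received from its predecessor, of the fixed length

$$
s=\frac{\kappa}{2m}\log\frac rq .
$$

If no pair with a positive scale arrives, then $X^+(t)=X(t)$.

Node $i$ holds $\kappa$ pairs $X^{(1)},\dots,X^{(\kappa)}$. It outputs a minimizer $\hat z$ of $\prod_h\Psi(X^{(h)};\cdot)$. Apart from the local estimates (6), a relay needs at most three numbers per eigenvalue and destination.

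**Theorem 5.** *Under the assumptions of this section, suppose that $|\lambda|^mZ_1^{\kappa}<1$ for every eigenvalue $\lambda$ with $|\lambda|\ge1$ that node $i$ does not observe, where $\kappa=\kappa(\lambda)$ is the number of its paths. Then, with $\alpha$ close enough to $|\lambda|$, the observers (18) keep $\mathsf E\|e_i(t)\|^m$ uniformly bounded.*

*The paths can be chosen so that this condition is equivalent to $\Lambda_i<1$ in two cases: on every digraph if $p=0$, and on $\mathbf G_\Delta$ under (H1).*

*Proof:* Number the nodes of one path $0,1,2,\dots$, and let $\Psi_l(t)$ be the value of $\Psi(\cdot\,;z(t))$ at the pair of node $l$. Then $\Psi_0(t)\le2+\delta^2$. Lemma 1 gives

$$
\Psi_l(t+1)\le\alpha\big(\phi_l(t)\Psi_l(t)+\Psi_{l-1}(t)\big). \tag{19}
$$

The factor $\phi_l(t)$ equals $e^s$ if node $l-1$ is misappropriated. It equals $e^{-s}$ if neither this node nor the link can be attacked. It equals 1 otherwise. These values have probabilities $q$, $r$ and $1-q-r$, so

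$$
\mathsf E\,\phi_l^{m/\kappa}=2\sqrt{qr}+1-q-r=Z_1.
$$

Choose $\alpha>|\lambda|$ with $\alpha^{m/\kappa}Z_1<1$. Let $\psi_l$ solve (19) with equality, with constant upper bounds for the initial values and for $\Psi_0$. By Lemma 2 and induction along the path, each $\psi_l$ has a bounded moment of order $m/\kappa$.

Let $\psi^{(h)}$ be the last of these variables on path $h$. By Lemma 1(d) and the choice of $\hat z$,

$$
|z-\hat z|^{2\kappa}\le\prod_h\Psi(X^{(h)};z)\,\Psi(X^{(h)};\hat z)\le\prod_h\big(\psi^{(h)}\big)^2.
$$

The $\psi^{(h)}$ are independent, because they involve disjoint sets of senders and links. Hence

$$
\mathsf E|z-\hat z|^m\le\prod_h\mathsf E\big(\psi^{(h)}\big)^{m/\kappa},
$$

which is bounded.

By Menger's theorem, the largest possible $\kappa$ is the least number of senders of a set that contains $i$ and no node observing $\mathcal X$. If $p=0$, a set with $k$ senders has $Z=Z_1^k$, so $\Lambda_i$ is the largest of the numbers $|\lambda|^mZ_1^\kappa$. On $\mathbf G_\Delta$ under (H1), we have $\kappa=\Delta$, and Theorem 4(iii) gives the same conclusion. $\Box$

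## 8. Example

Consider the sixth-order plant in the example of [1], sampled with period $0.5$. Sensor $i$ measures the coordinates $i$ and $i+1$ modulo 6. The eigenvalues of the continuous-time plant are simple, and those with the largest real part are approximately $1.096\pm0.197\mathrm j$. Their invariant plane is spanned by the last two coordinate vectors, which sensor 1 does not see. For $m=2$ this gives $\rho(\{1\})^{-2}\approx0.334$.

The network used in [1] is the directed ring $\mathbf G_1$. Any five sensors measure the whole state, so (H1) holds for $\Delta=1$ and $\Delta=2$. Theorems 2 and 4 give the following critical rates for a bounded mean-square error at all nodes. They are evaluated from the formulas and involve no simulation.

| Network | Critical $p$ (jamming only) | Critical $q$ (biasing only) |
|---|---|---|
| $\mathbf G_1$ | 0.334 | 0.029 |
| $\mathbf G_2$ | 0.578 | 0.092 |

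No network with the same in-degree tolerates higher rates. The observers (18) work for all positive biasing rates below these values.

Now consider Model B on the ring, with $\beta=10$. The program (16) gives $Z_{\rm b}$ for $\varepsilon\le10/82$, and $Z=(1+8\varepsilon)/9$ for $10/82\le\varepsilon\le1$. The critical budget is $0.334$ for jamming alone and $0.288$ for biasing alone. For the best combination it is $0.251$.

## 9. Conclusion

For randomly timed biasing and jamming, the resilience of an estimation network is determined by the quantity (4). It combines the growth of the modes that a group of nodes cannot observe with the attacker's ability to keep that group confused. This quantity identifies the best use of an attack budget and, under the hypotheses of Theorem 4, the best network of a given in-degree.

Some questions remain. Boundedness at $\Lambda_i=1$ is undecided. Observers of low order have been constructed only for the cases of Theorem 5. The results also rely on secure memories, a known disturbance bound and real-valued messages. If biasing inputs could overwrite the memories of the relays, the attacker could erase information that has already crossed a cut. The sets in Lemma 3 would then no longer be nested, and we do not know the threshold in that case.

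## Appendix

### A.1. Proof of Lemma 1

(a) Let $e=z(t)-\chi$. By (5) and the triangle inequality in $\mathbf R\times\mathcal X$,

$$
\big(1+|z(t+1)-A\chi|^2\big)^{1/2}\le\alpha_0(1+|e|^2)^{1/2}+\alpha-\alpha_0\le\alpha(1+|e|^2)^{1/2}.
$$

Here we used $\alpha_0\ge1$. Substituting this bound into $\Psi(\mathcal AX;z(t+1))$ gives (a).

(b), (c) Formula (7) defines the metric $d(\cdot,\cdot)$ of the hyperbolic half-space $\mathcal X\times(0,\infty)$, and $\Psi(X;z)=2\cosh d(X,(z,1))$. The triangle inequality and the bound $\cosh(\theta+d)\le e^d\cosh\theta$ give

$$
\Psi(X';z)\le e^d\,\Psi(X;z). \tag{20}
$$

If $d\le s$, then (b) is trivial and (c) follows from (20).

Let $d>s$. We claim that

$$
\Psi(X^+;z)=\sigma\Psi(X;z)+\sigma'\Psi(X';z). \tag{21}
$$

By (8), the right-hand side equals

$$
\frac{1+|z-\chi^+|^2}{R^+}+\sigma R+\sigma'R'+R^+\frac{\sigma\sigma'}{RR'}|\chi-\chi'|^2 .
$$

By (7) and (8), the sum of the last three terms is

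$$
R^+\big(\sigma^2+\sigma'^2+2\sigma\sigma'\cosh d\big).
$$

The bracket equals 1, as one sees by squaring the addition formula for $\sinh((d-s)+s)$. This proves (21).

Direct calculation gives $\sigma\le e^{-s}$, $\sigma'\le1$ and $\sigma+\sigma'e^d=e^s$. The first two relations and (21) give (b). The third, with (20) and (21), gives (c).

(d) Let $e=|z-\chi|$ and $e'=|z'-\chi|$. Then $\Psi(X;z)\ge R+e^2/R\ge2e$. By the Cauchy–Schwarz inequality,

$$
(R+e^2/R)(e'^2/R+R)\ge(e+e')^2\ge|z-z'|^2. \qquad\Box
$$

### A.2. Proof of Lemma 4

The weights form a convex set, $\mathcal P$ is compact and convex, and the sum in (3) is bilinear. By the minimax theorem [15], the infimum and the maximum can be interchanged. So there is $P\in\mathcal P$ with $Z=\inf_g\sum_\omega P(\omega)g(\omega)$.

Let $\Omega_0$ consist of the patterns in the support of $P$ that form a covering pair with some pattern in the support. Patterns outside the support can be given large weights at no cost. Patterns in the support but outside $\Omega_0$ can then be given arbitrarily small weights. Writing $g=e^h$, we see that $Z$ is the infimum of

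$$
\sum_{\omega\in\Omega_0}P(\omega)e^{h(\omega)}
$$

subject to $h(\omega)+h(\omega')\ge0$ for all covering pairs in $\Omega_0$. The set $\Omega_0$ is nonempty because $Z>0$.

On a sublevel set of the objective, $h$ is bounded above. It is also bounded below, because every pattern of $\Omega_0$ occurs in a constraint. So the infimum is attained.

The constraints are linear, so the Karush–Kuhn–Tucker conditions hold at a minimizer. They provide multipliers $\zeta(\omega,\omega')\ge0$, which vanish except on covering pairs with $h(\omega)+h(\omega')=0$, such that

$$
P(\omega)e^{h(\omega)}=\sum_{\omega'}\big[\zeta(\omega,\omega')+\zeta(\omega',\omega)\big].
$$

Put $Q(\omega,\omega')=[\zeta(\omega,\omega')+\zeta(\omega',\omega)]/Z$. Then $Q$ is symmetric and satisfies (a) and (b). Summing (b) over $\omega$ shows that its total mass is 1. $\Box$

## References

[1] M. Deghat, V. Ugrinovskii, I. Shames, C. Langbort, Detection and mitigation of biasing attacks on distributed estimation networks, *Automatica* 99 (2019). arXiv:1810.04301.

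[2] V. Ugrinovskii, Distributed $H_\infty$ estimation resilient to biasing attacks, *IEEE Trans. Control Netw. Syst.* 7 (2020). arXiv:1906.07023.

[3] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, S. S. Sastry, Kalman filtering with intermittent observations, *IEEE Trans. Autom. Control* 49 (2004).

[4] V. Gupta, A. F. Dana, J. P. Hespanha, R. M. Murray, B. Hassibi, Data transmission over networks for estimation and control, *IEEE Trans. Autom. Control* 54 (2009).

[5] V. Gupta, N. C. Martins, J. S. Baras, Optimal output feedback control using two remote sensors over erasure channels, *IEEE Trans. Autom. Control* 54 (2009).

[6] A. Sahai, S. Mitter, The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I, *IEEE Trans. Inf. Theory* 52 (2006).

[7] A. Mitra, S. Sundaram, Byzantine-resilient distributed observers for LTI systems, *Automatica* 108 (2019). arXiv:1802.09651.

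[8] S. Chen, F. Koehler, A. Moitra, M. Yau, Kalman filtering with adversarial corruptions, *Proc. ACM STOC* (2022). arXiv:2111.06395.

[9] A. Cetinkaya, H. Ishii, T. Hayakawa, A probabilistic characterization of random and malicious communication failures in multi-hop networked control, *SIAM J. Control Optim.* 56 (2018). arXiv:1711.06855.

[10] Y. H. Ling, J. Scarlett, Maxflow-based bounds for low-rate information propagation over noisy networks, arXiv:2304.02226 (2023).

[11] P. J. Huber, A robust version of the probability ratio test, *Ann. Math. Statist.* 36 (1965).

[12] M. Pease, R. Shostak, L. Lamport, Reaching agreement in the presence of faults, *J. ACM* 27 (1980).

[13] R. W. Brockett, D. Liberzon, Quantized feedback stabilization of linear systems, *IEEE Trans. Autom. Control* 45 (2000).

[14] F. Harary, The maximum connectivity of a graph, *Proc. Natl. Acad. Sci. USA* 48 (1962).

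[15] M. Sion, On general minimax theorems, *Pacific J. Math.* 8 (1958).
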